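\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{remark}{Remark}
\DeclareMathOperator{\E}{\mathsf{E}}
\newcommand{\eps}{\varepsilon}
\newcommand{\const}{\mathrm{const}}

\title{\bf Event-Triggered Estimation of Linear Systems beyond Unimodality: NP-Hardness and Undecidability}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This report asks how difficult the joint design of event-trigger and estimator is for a first-order linear system with i.i.d.\ symmetric noise. For unimodal noise the linear predictor is optimal. For bimodal noise, Molin and Hirche observed that it can be beaten by a biased estimator, which reads silence as pointing to one of the two peaks. We show that choosing these peaks over time is intractable. For every fixed rational gain $a\neq0$, computing the optimal bias to an accuracy given in binary is NP-hard for symmetric piecewise polynomial densities with two modes. Moreover, for every fixed rational $a$ with $0<|a|<1$, no algorithm decides whether the linear predictor is optimal for all horizons, even if the number of modes is a fixed constant. Unimodality can therefore not be replaced by a checkable necessary and sufficient condition. Both proofs store the past choices of the estimator in higher cumulants of the error, which the quadratic cost ignores until the event-trigger truncates the distribution.
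\end{abstract}

\section{INTRODUCTION}

A periodically sampled estimator learns nothing between two samples, whereas an event-triggered estimator \cite{astrom} can draw conclusions from the absence of a message. Sensor and estimator thus form a team that has to agree on the meaning of silence. For first-order linear systems with symmetric unimodal noise, the best agreement is the obvious one: the estimator extrapolates the last update, and the sensor transmits when the error crosses a symmetric threshold. This was proved by majorization in \cite{lipsa}, following \cite{hajek}, and extended to energy harvesting in \cite{nayyar} and to infinite horizons in \cite{chak}.

Molin and Hirche \cite{molin} reach the same conclusion by an iteration that alternately optimizes the event-trigger and a vector $\alpha$ of estimator biases. They also apply it to a symmetric density with two peaks. There it lowers the cost by up to $45\%$, because silence comes to mean that the noise fell into a designated peak. They conclude that some assumption beyond symmetry is needed for the linear predictor to be optimal. (The preprint \cite{etcibasi} asserts optimality of symmetric policies without unimodality, in a different model with delay and a transmission budget.) The example raises two questions. If a peak has to be designated at every step of a silent interval, can the best sequence of peaks be found efficiently? And can one recognize the densities for which no bias is ever useful?

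Existing methods for general sources, such as \cite{molin,park}, aim at person-by-person optimality, while the approximation guarantee of \cite{cogill} concerns a fixed estimator. The closest negative result that we know is that of Talli et al.\ \cite{talli}, who show that the joint design is computationally hard for general finite-state Markov processes. Hardness of the discrete Witsenhausen problem is shown in \cite{papa,olshevsky}, and undecidability for partially observed Markov decision processes in \cite{madani}. These results use instances with a large state space and arbitrary transitions, or a different information pattern. In the present problem the state is a scalar, the dynamics and the quadratic cost are fixed, and only one noise density is free. We are not aware of a hardness result for it.

We answer both questions in the negative. First, the design of the bias is NP-hard for symmetric densities with \emph{two} modes. This holds for every fixed rational gain $a\ne0$, including the random walk of the example in \cite{molin}. Neither the number of modes nor the condition $a\neq 0$ can be improved. Second, for every fixed rational $a$ with $0<|a|<1$, it is undecidable whether the linear predictor is optimal for all horizons, even for a fixed number of modes. Both statements concern exact or high-precision optimality. They do not exclude efficient designs within a fixed percentage of the optimum.

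Three ingredients of the second proof are borrowed: the simulation of a Turing machine by a finite patch of Wang tiles, as in \cite{kari}, the encoding of words by contractions, as in \cite{dube}, and the arrangement of integers into grids by two multipliers, as in \cite{peres}.

Section~\ref{S:problem} fixes the model. Section~\ref{S:main} develops the encoding and states the two theorems, whose proofs are in the appendix. Section~\ref{S:example} works out a small example.

\textbf{Notation.} We write $\E$ for expectation, $x_+=\max\{x,0\}$, $\mathbf 1_A$ for the indicator function of $A$, and $*$ for convolution. The coefficient of $t^l$ in a power series is denoted by $[t^l]$. A function is unimodal if it is nondecreasing up to some point and nonincreasing afterwards. A density \emph{has $M$ modes} if it is a sum of $M$ nonzero unimodal functions, called bumps, with disjoint compact supports.

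\section{PROBLEM FORMULATION}\label{S:problem}

The process is
\[
x_{k+1}=ax_k+w_k,\qquad x_0=w_{-1},
\]
where $w_{-1},w_0,\dots$ are independent with a common even density $\phi$. At time $k$ the event-trigger chooses $\delta_k=f_k(x_0,\dots,x_k)\in\{0,1\}$. The estimator receives $x_k$ if $\delta_k=1$ and an erasure otherwise, and it forms $\hat x_k$ from everything received so far. Let $J_N^*$ be the infimum, over all event-triggers and estimators, of
\begin{equation}\label{eq:cost}
\E\Big[\sum_{k=0}^{N-1}|x_k-\hat x_k|^2+\lambda\delta_k\Big],
\end{equation}
with $J_0^*=0$. We take $\lambda=1$, which only fixes the unit of length.

Let $\tau$ be the time of the last transmission, with $\tau=-1$ and $x_{-1}=0$ if there has been none. Following \cite{molin}, a \emph{bias} $\alpha=(\alpha_{k,\tau})_{-1\le\tau<k<N}$ defines the estimator
\[
\hat x_k=\begin{cases}x_k&\delta_k=1,\\ a^{k-\tau}x_\tau+\alpha_{k,\tau}&\delta_k=0.\end{cases}
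\]
Let $J_N(\alpha)$ be the cost of this estimator with its best event-trigger. Then $J_N^*=\inf_\alpha J_N(\alpha)$; see \cite{molin} or the proof of Lemma~\ref{lem:saving}. The choice $\alpha\equiv0$ is the \emph{linear predictor}.

The gain $a$ is a fixed rational number. A density given to an algorithm is compactly supported and piecewise polynomial. It is specified by listing its rational breakpoints and all of its rational coefficients in binary.

\section{COMPLEXITY OF THE JOINT DESIGN}\label{S:main}

\subsection{Preliminaries}

We measure a bias by what it saves during the first silent interval. From now on, \emph{stage} $k=1,\dots,N$ means time $k-1$. Put
\begin{equation}\label{eq:d}
d_k=\alpha_{k-1,-1}-a\,\alpha_{k-2,-1},\qquad \alpha_{-1,-1}:=0 .
\end{equation}
Until the first transmission, an error $y$ at stage $k-1$ becomes $ay+w-d_k$ at stage $k$, where $w\sim\phi$.

Define numbers $G_N$ recursively, starting from $G_0=0$. For $d\in\mathbb R^N$, let $W_N\equiv0$, $\lambda_k=1-G_{N-k}$ and
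\begin{equation}\label{eq:rec}
u_k(y)=\big(\lambda_k-y^2+W_k(y)\big)_+,\qquad W_{k-1}(y)=\E\,u_k(ay+w-d_k),
\end{equation}
and set
\[
S_N(d)=W_0(0),\qquad G_N=\sup_d S_N(d).
\]
For $k<N$ we have $W_k(y)=S_{N-k}(d_{k+1}-ay,d_{k+2},\dots,d_N)$. Hence $0\le W_k\le G_{N-k}$, and
\begin{equation}\label{eq:bounds}
u_k(y)\le(1-y^2)_+,\qquad W_{k-1}(y)\le\Phi(d_k-ay),\qquad\text{where }\Phi(t)=\E\big(1-(w-t)^2\big)_+ .
\end{equation}

\begin{lemma}\label{lem:saving}
Every bias $\alpha$ satisfies $J_N(\alpha)-J_N^*\ge G_N-S_N(d)$, with $d$ given by \eqref{eq:d}. Equality holds for $\alpha\equiv0$ if the linear predictor is optimal for all shorter horizons. In particular, it is optimal for all horizons if and only if $G_N=S_N(0)$ for all $N$.
\end{lemma}

\begin{proof}
We prove by induction on $N$ that, in addition, $J_N^*=\inf_\alpha J_N(\alpha)=1+J^*_{N-1}-G_N$.

Let $\tilde J(d)$ be the value of the stopping problem in which silence costs the squared error, and a transmission at stage $k$ ends the process at the price $1+J^*_{N-k}$. Its value function at stage $k$ is $1+J^*_{N-k}-u_k(y)$. This is clear for $k=N$. For $k<N$ it follows backwards, since silence costs
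\[
y^2+1+J^*_{N-k-1}-W_k(y)=y^2+J^*_{N-k}+G_{N-k}-W_k(y).
\]
Thus $\tilde J(d)=1+J^*_{N-1}-S_N(d)$.

Before the first transmission, any estimator outputs a deterministic sequence, which defines some $d$. Given the past up to a transmission at stage $k$, what remains is a translated copy of the problem with horizon $N-k$. So the total cost is at least $\tilde J(d)$. Conversely, the entries $\alpha_{\cdot,\tau}$ can be chosen separately for each $\tau$. Choosing those with $\tau\ge0$ nearly optimal for their own stopping problems brings $J_N(\alpha)$ arbitrarily close to $\tilde J(d)$. Hence $J_N^*=\inf_d\tilde J(d)$. Finally, $J_N(0)=\tilde J(0)$ if $J_n(0)=J_n^*$ for all $n<N$.
\end{proof}

We will also use the operator
\[
(\mathcal L\chi)(y)=\int\chi(w)\big(1-(w+y)^2\big)_+dw=\int_{-1}^1(1-t^2)\chi(t-y)\,dt .
\]
On even polynomials it preserves the degree and multiplies the leading coefficient by $4/3$. It is therefore a bijection of the even rational polynomials.

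\subsection{Storing words in cumulants}

Suppose that $\phi$ has several narrow peaks of equal mass and variance, and that $d_k$ points to one of them at each stage. The mean squared error during silence does not depend on the sequence of peaks, but the higher cumulants of the error do. We now show how to read them.

Call a finite set $\mathcal J$ of integers $j\ge3$ \emph{separated} if $2\max\mathcal J<3\min\mathcal J$ and the sum $j+j'$ of two elements determines $\{j,j'\}$. The elements are called exponents. One further exponent $j_*$ with $2\max\mathcal J<j_*<3\min\mathcal J$ may be adjoined. Let $\Sigma$ be a finite alphabet, and let a map $c_j:\Sigma\to\mathbb Q$ be given for each exponent. For a word $s=s_1\cdots s_n$ put
\[
K_j(s)=\sum_{i=1}^n a^{ij}c_j(s_i).
\]
A \emph{score} $\Pi(s)$ is a rational quadratic form in $(K_j(s))_{j\in\mathcal J}$, plus $K_{j_*}(s)$ if $j_*$ is present. Given densities $\nu_\sigma$, $\sigma\in\Sigma$, we write
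\[
Y_s=\sum_{i=1}^na^i\xi_i,\qquad \xi_i\sim\nu_{s_i}\text{ independent}.
\]

\begin{lemma}\label{lem:read}
Given a score $\Pi$, one can compute a rational $\zeta\in(0,1]$ and densities $\nu_\sigma$ on $[-1,1]$ with the following properties. They are positive, strictly concave rational polynomials on $[-1,1]$, with mean zero and a common variance $v$.
\begin{enumerate}
\item[(i)] For each $n$ one can compute a rational polynomial $P$ with $\E P(Y_s)=\Pi(s)$ for all $s\in\Sigma^n$. The whole computation takes time polynomial in $n$, the largest exponent and the size of the other data.
\item[(ii)] If $|a|<1$, one can compute a rational polynomial $P$ and a rational $C$ such that $|\E P(Y_s)-\Pi(s)|\le Ca^{2n}$ for all $n\geq 0$ and all $s\in\Sigma^n$.
\end{enumerate}
If all exponents are even, then $P$ and the $\nu_\sigma$ are even. If all exponents are odd, $j_*$ is absent, $\Sigma=\{\pm1\}$ and $c_j(\sigma)=\sigma$, then $P$ is even, $\nu_{-1}(w)=\nu_1(-w)$, and the $j$th cumulant of $\nu_\sigma$ is $j!\,\zeta\sigma$ for $j\in\mathcal J$.
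\end{lemma}

\begin{proof}
Let $M(t)$ be the moment generating function of the density $\nu(w)=\frac3{10}(2-w^2)$ on $[-1,1]$, and let $\bar l=3\min\mathcal J$. Let $\nu_\sigma$ be the unique polynomial of degree at most $\bar l$ with
\[
\int_{-1}^1e^{tw}\nu_\sigma(w)\,dw\equiv M(t)\exp\Big(\zeta\sum_jc_j(\sigma)t^j\Big)\pmod{t^{\bar l+1}} .
\]
It solves a rational linear system whose matrix is the Gram matrix of the monomials. Its coefficients are polynomials in $\zeta$ of polynomial size, and $\nu_\sigma=\nu$ for $\zeta=0$. Choose $\zeta$ so that $\nu_\sigma-\nu$ and its second derivative are at most $1/10$ in modulus on $[-1,1]$. This gives positivity and strict concavity. The moments of order $0,1,2$ are those of $\nu$, and the symmetry claims for $\nu_\sigma$ follow from uniqueness.

Let $\Lambda_n(t)=\prod_{i=1}^nM(a^it)$ and $P_l(y)=[t^l]\,e^{ty}/\Lambda_n(t)$. The polynomial $P_l$ has the parity of $l$. For $l\le\bar l$, independence gives
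\begin{equation}\label{eq:appell}
\E P_l(Y_s)=[t^l]\exp\Big(\zeta\sum_jK_j(s)t^j\Big).
\end{equation}
By separation, this equals $\zeta^2K_jK_{j'}$ for $l=j+j'$ with $j\neq j'$ in $\mathcal J$. It equals $\zeta^2K_j^2/2$ for $l=2j$, and $\zeta K_{j_*}$ for $l=j_*$. A linear combination proves (i).

For (ii), define $P_l$ with $\Lambda_\infty$ in place of $\Lambda_n$. Its coefficients are rational, because $[t^l]\log\Lambda_\infty=\frac{a^l}{1-a^l}[t^l]\log M$ for $l\geq 1$. The series in \eqref{eq:appell} acquires the factor $\Lambda_n(t)/\Lambda_\infty(t)=1/\Lambda_\infty(a^nt)$. This is an even series with constant term $1$, and $|K_j|\le\max|c_j|/(1-|a|)$. Expanding the product gives the bound with an explicit $C$.
\end{proof}

\subsection{Symmetric bimodal distributions}

With two peaks, the estimator chooses a sign at each stage. These signs can be made to interact through an arbitrary graph.

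\begin{theorem}\label{thm:np}
Fix a rational $a\ne0$. The following problem is NP-hard. Given an even density $\phi$ with two modes, a horizon $N$ in unary and a rational $\eta>0$ in binary, find a rational bias $\alpha$ with $J_N(\alpha)\le J_N^*+\eta$.
\end{theorem}

Appendix~\ref{A:np} contains the proof. Each bump is a narrow skewed peak on a low, wide pedestal. For $|a|\ne1$, the cumulants of the error determine the whole sequence of signs, and the flank of the pedestal reads them at the last stage. For $|a|=1$ this fails, since the cumulants only record one signed sum. There we use paths that hit the pedestal twice. They measure the third cumulant accumulated between the two hits.

The theorem is sharp in two respects. With one mode, $\alpha\equiv0$ is optimal \cite{lipsa,molin}. With $a=0$, it is optimal to set every entry of $\alpha$ to a maximizer of the piecewise polynomial function $\Phi$ of one variable. Note also that only the bias is requested, so the difficulty does not come from describing the event-trigger. Unless $\mathrm P=\mathrm{NP}$, no rule for initializing or restarting the iteration of \cite{molin} solves the bimodal problem in polynomial time.

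\subsection{Symmetric multimodal distributions}

With more peaks, exponentially many biases can tie \emph{exactly} with the linear predictor, at every horizon. One extra pair of bumps then breaks the tie according to a prescribed polynomial.

\begin{lemma}\label{lem:tie}
Let $0<|a|<1$. Let $\nu_\sigma$, $\sigma\in\Sigma$, be even unimodal piecewise polynomial densities on $[-1,1]$ with a common variance $v$, and let $P$ be an even polynomial, all with rational data. One can compute rationals $\eps,\theta_0>0$ and, for each rational $\theta\in(0,\theta_0]$, a number $p>0$ and an even density $\phi$ with $2|\Sigma|+1$ modes, such that for all $N\ge1$
\begin{equation}\label{eq:tie}
G_N-S_N(0)=p^N\max_{s\in\Sigma^{N-1}}\Delta(s)_+,\qquad
\Delta(s)=\theta\,\E P(Y_s)-\frac{4\eps^2v\,a^{2N}}{5(1-a^2)} .
\end{equation}
\end{lemma}

\begin{proof}
\emph{Construction.} Let $p_0=1/(2|\Sigma|+7)$. Choose $\eps$ so that $\omega=\eps/(1-|a|)$ satisfies $\omega^2\le p_0a^2/1200$. In particular $\omega<1/100$. Put
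\[
b=\eps^2v\Big(1+\frac{4a^2}{5(1-a^2)}\Big)\le\omega^2,\qquad L(y)=1-b-\frac{y^2}5+\theta P(y/\eps).
\]
Let $\chi$ equal $\mathcal L^{-1}L$ on $[-2,2]$ and zero elsewhere, so that $\mathcal L\chi=L$ on $[-1,1]$. For $\theta=0$ we have $\chi(w)=\frac34(\frac{26}{25}-b-\frac{w^2}5)$ on $[-2,2]$. Hence we can choose $\theta_0$ such that, for $\theta\le\theta_0$,
\begin{itemize}
\item $\chi$ is concave with $0<\chi\le1$ on $[-2,2]$, and $\chi\ge\frac12$ on $[-1,1]$;
\item $L(0)\le1$, and $L''\le-\frac13$ on $[-1,1]$.
\end{itemize}
The \emph{centers} will be distinct multiples of $10$. Give one letter the center $0$, and every other letter a pair of opposite centers. At each center $c$ of a letter $\sigma$, place the bump $\frac p\eps\nu_\sigma(\frac{w-c}\eps)$. At one more pair of opposite centers, place the \emph{test bumps} $p\chi(w-c)$. Normalization gives $p=1/(2|\Sigma|-1+2\int\chi)\in[p_0,\frac13]$.

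\emph{Two bounds.} Let $\varrho(t)$ be the minimum of $1$ and the squared distance from $t$ to the nearest center. Then
\begin{equation}\label{eq:Phi}
\Phi(t)\le p\big(1-\varrho(t)/6\big).
\end{equation}
Indeed, at most one bump contributes to $\Phi(t)$. A letter bump at distance $y$ contributes $p(1-y^2-\eps^2v)$ if $y\le\frac12$, and at most $p(1-(\frac12-\eps)^2)\le\frac56p$ otherwise. For a test bump, $L(y)\le1-y^2/6$ on $[-1,1]$, and $\mathcal L\chi$ is even and unimodal, being a convolution of two such functions.

By \eqref{eq:bounds} and \eqref{eq:Phi}, $G_n\le p$ for all $n$. Hence the positive part in \eqref{eq:rec} is inactive for $|y|\le\frac12$. If $k<N$ and $d_{k+1}=\dots=d_N=0$, then
\begin{equation}\label{eq:low}
W_k(y)\ge p(1-2\omega^2)\qquad\text{for }|y|\le\omega .
\end{equation}
This follows backwards from $|a|\omega+\eps=\omega$ and $1-p-\omega^2+p(1-2\omega^2)\ge1-2\omega^2$. In particular, $G_n\ge p(1-2\omega^2)$ for $n\ge1$.

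\emph{Recursion over words.} For letters $\sigma_1,\dots,\sigma_k$ let $X_0=0$ and $X_i=aX_{i-1}+\eps\xi_i$, with independent $\xi_i\sim\nu_{\sigma_i}$. Then $X_k$ is symmetric, $|X_k|\le\omega$, and $v_k=\E X_k^2$ does not depend on the letters. Put
\[
R(\sigma_1\cdots\sigma_k)=\sup_{d_{k+1},\dots,d_N}\E W_k(X_k).
\]
This number is unchanged if a constant is added to $X_k$. For $k<N$ it is at least $p(1-2\omega^2)$, by \eqref{eq:low}. Let $c$ be a center nearest to $d_{k+1}$, and let $m=c-d_{k+1}$. There are four cases.

(a) If $|m|\ge\frac14$, then \eqref{eq:bounds} and \eqref{eq:Phi} give $\E W_k(X_k)\le p(1-\frac1{150})<p(1-2\omega^2)$.

(b) If $|m|<\frac14$ and $c$ belongs to a letter $\sigma_{k+1}$, then
\[
\E W_k(X_k)=p\big(\lambda_{k+1}-v_{k+1}-m^2+\E W_{k+1}(X_{k+1}+m)\big).
\]
The supremum over such $d$ is $p(\lambda_{k+1}-v_{k+1}+R(\sigma_1\cdots\sigma_{k+1}))$.

(c) Let $|m|<\frac14$, let $c$ be a test center, and let $k+1<N$. Then
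\[
\E W_k(X_k)=p\,\E\!\int\chi(y-aX_k-m)\,u_{k+1}(y)\,dy
\le p\Big(1-\frac12\int_{-1/2}^{1/2}\big(G_{N-k-1}-W_{k+1}(y)\big)dy\Big).
\]
The last integrand is at least $p(\varrho(d_{k+2}-ay)/6-2\omega^2)$. Moreover $\varrho(d_{k+2}-ay)\ge a^2/16$ on at least half of the interval. Hence
\[
\E W_k(X_k)\le p\big(1-pa^2/384+p\omega^2\big)<p(1-2\omega^2).
\]

(d) Let $|m|<\frac14$, let $c$ be a test center, and let $k+1=N$. The value is $p\,\E L(aX_{N-1}+m)$. It is even and concave in $m$, so it is largest at $m=0$. The variable $aX_{N-1}/\eps$ has the law of $Y_s$ with $s_i=\sigma_{N-i}$, and $v_k=\eps^2v(1-a^{2k})/(1-a^2)$. Substituting shows that the largest value is $p(1-v_N+\Delta(s))$.

Cases (a) and (c) do not affect the supremum. By (b) and (d), $R(\sigma_1\cdots\sigma_{N-1})=p(\lambda_N-v_N+\Delta(s)_+)$. Iterating (b) gives
\[
G_N=\sum_{k=1}^Np^k(\lambda_k-v_k)+p^N\max_s\Delta(s)_+ .
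\]
The sum equals $S_N(0)$, again by (b).
\end{proof}

Lemmas~\ref{lem:read} and~\ref{lem:tie} turn optimality of the linear predictor into the question whether a score is ever positive. That question contains the halting problem.

\begin{theorem}\label{thm:und}
There is an absolute constant $M_0$ with the following property. For every rational $a$ with $0<|a|<1$, no algorithm decides, given an even density $\phi$ with $M_0$ modes, whether $J_N(0)=J_N^*$ for all $N$. Among the densities for which this fails, the first horizon with $J_N(0)>J_N^*$ is not bounded by any computable function of the description length of $\phi$.
\end{theorem}

Appendix~\ref{A:und} contains the proof. The theorem shows that every decidable sufficient condition for the separate design, unimodality included, misses some densities for which that design is optimal at all horizons.

\begin{remark}
Undecidable instances occur arbitrarily close to unimodal ones. Fix an even unimodal input density $\phi_0$ and a rational $\eta\in(0,1)$. In Lemma~\ref{lem:tie}, give the bumps total mass $\eta$ and take $p_0=\eta/(2|\Sigma|+7)$. Spread the remaining mass proportionally to $\phi_0(\ell w)$, outside a symmetric interval that contains the centers with margin $10$. For small rational $\ell>0$ this background is at most $p_0/2$, so \eqref{eq:Phi} and the rest of the proof are unchanged. Scaling the state by $\ell$ gives undecidability for the fixed price $\lambda=\ell^2$ and densities within $L^1$-distance $2\eta$ of $\phi_0$.
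\end{remark}

\section{EXAMPLE}\label{S:example}

Five modes already suffice to postpone the benefit of a bias to an arbitrarily late horizon. Take $a=\frac12$ and $\Sigma=\{0,1\}$. Let $\nu_0$ be uniform on $[-\frac12,\frac12]$. Let $\nu_1$ be the mixture of the uniform densities on $[-1,1]$ and $[-\frac14,\frac14]$ with weights $\frac15$ and $\frac45$. Both have variance $\frac1{12}$, and their fourth cumulants are $-\frac1{120}$ and $\frac{19}{960}$. Therefore
\[
\max_{s\in\Sigma^n}\E Y_s^4=\frac{(1-4^{-n})^2}{432}+\frac{19(1-16^{-n})}{14400}.
\]
This tends to $\frac{157}{43200}$ and stays below the limit by at least $4^{-n}/432$. For an integer $\ell\ge1$, apply Lemma~\ref{lem:tie} with
\[
P(y)=y^4-\frac{157}{43200}+\frac{4^{-\ell}}{432}.
\]
By \eqref{eq:tie} and Lemma~\ref{lem:saving}, the linear predictor is exactly optimal for $N\le\ell+1$ and strictly suboptimal for all sufficiently large $N$. The better estimator points to a copy of $\nu_1$ for $N-1$ stages, which costs nothing extra but raises the fourth moment of the error. It then points to a test bump.

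\section{CONCLUSIONS}

The joint design of event-trigger and estimator changes its character as soon as the noise has a second mode. With one mode the optimal bias is zero. With two modes it can encode a maximum cut. With a fixed larger number of modes and a stable system, one cannot decide whether a bias is ever useful. The cause in both cases is that a scalar error distribution remembers the agreements between sensor and estimator in its higher cumulants.

We have not proved undecidability for $|a|\ge1$ or for the average cost, and we have not tried to minimize $M_0$. Our densities are also specially shaped. The complexity of the design for mixtures of two Gaussian densities remains open.

\appendix

\section{Proof of Theorem~\ref{thm:np}}\label{A:np}

Finding a maximum cut of an unweighted graph is NP-hard \cite{gjs}. Let the vertices be $2,\dots,N-1$. For $\sigma\in\{\pm1\}^N$ put
\[
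Q(\sigma)=-\sum_{\text{edges }kl}\sigma_k\sigma_l .
\]
This function is integer valued, and its maximizers are the maximum cuts.

Throughout, $O(x)$ denotes a quantity of modulus at most $C^Nx$, where $C$ depends only on $a$. We write $\const$ for a number that depends on the instance but not on $d$ or $\sigma$. Let $\eps=C_1^{-N}$, where the integer $C_1$ depends only on $a$. It is taken so large that every term $O(\eps)$ below is negligible against every margin of the form $C^{-N}$.

The density is
\begin{equation}\label{eq:bimodal}
\phi(w)=\sum_{\varsigma=\pm1}\Big[\frac p\eps\,\nu_\varsigma\Big(\frac{w-\varsigma D}\eps\Big)+h\,\psi(w-\varsigma D)\Big],
\qquad D=10+2|a|,\quad p=\frac12-h\!\int\!\psi .
\end{equation}
Here $\nu_{\pm1}$ are mirror-image densities from Lemma~\ref{lem:read}. They and the pedestal $\psi$ are specified in Steps 3 and 4, together with a number $\theta\in(0,1]$, and none of these depends on $h$. In both steps $\psi$ is even and nonincreasing in $|w|$. It equals $5$ for $|w|<\frac34$ and vanishes for $|w|>2$. Finally,
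\[
h=(\theta\zeta\eps)^{14},\qquad\eta=h^3 .
\]
Each summand of \eqref{eq:bimodal} is unimodal, because the concave peak sits on the flat part of $\psi$. So $\phi$ is even and has two modes. Also $\frac12-20h\le p\le\frac12$ and $\Phi\le\frac12$, whence $\lambda_k\ge\frac12$.

\subsection*{Step 1: A nearly optimal bias follows the peaks}

Given $d$, put $m_0=0$ and $m_k=am_{k-1}+\sigma_kD-d_k$, where the sign $\sigma_k$ minimizes $|m_k|$. Let $X_0=0$ and $X_k=aX_{k-1}+\eps\xi_k$, with independent $\xi_k\sim\nu_{\sigma_k}$. Both $|X_k|$ and $|aX_{k-1}|$ are at most $\omega=\eps\sum_{i=0}^{N-1}|a|^i=O(\eps)$. The mean of $X_k$ is zero, and its variance $v_k$ does not depend on $\sigma$.

Put $R_k=\E W_k(X_k+m_k)$ and $U_k(x)=u_k(x+m_k)$. If $|m_k|\le\frac14$, the positive part in \eqref{eq:rec} is inactive on the narrow peak, and
\begin{equation}\label{eq:R}
R_{k-1}=p(\lambda_k-v_k-m_k^2+R_k)+hZ_k,\qquad Z_k=\E(\psi*U_k)(aX_{k-1})\in[0,7].
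\end{equation}
If $|m_k|>\frac14$, then \eqref{eq:bounds} gives $R_{k-1}\le p(1-\frac1{25})+7h\le0.48+7h$.

Define $\bar R_N=0$ and $\bar R_{k-1}=p(\lambda_k-v_k+\bar R_k)$. Since $\lambda_N=1$ and $\lambda_k\ge\frac12$, induction gives
\[
\bar R_k\ge\tfrac12-\omega^2-40h\ge0.49\qquad(k<N).
\]
The choice $d_k=D$ shows that $G_N\ge\bar R_0$. The same argument applies to every shorter horizon, so
\[
\lambda_k=\tfrac12+O(\eps)\qquad(k<N).
\]

Let $\Theta_k=\bar R_k+14h-R_k$. If $|m_k|>\frac14$, then $\Theta_{k-1}>0.01$. Otherwise \eqref{eq:R} gives $\Theta_{k-1}\ge p(m_k^2+\Theta_k)$. Since $\Theta_N=14h$, all $\Theta_k$ are nonnegative.

Suppose now that $S_N(d)\ge G_N-\eta$. Then $\Theta_0\le15h$, and forward induction gives $m_k^2+\Theta_k\le3^k\cdot15h$. Hence
\begin{equation}\label{eq:S}
m_k=O(\sqrt h),\qquad S_N(d)=\bar R_0-\sum_{k=1}^Np^km_k^2+h\sum_{k=1}^Np^{k-1}Z_k .
\end{equation}
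In particular, $\sigma_k$ is the sign of $d_k$. The relations \eqref{eq:S} also hold, with $m=0$, for $d=D\sigma$ and any $\sigma\in\{\pm1\}^N$. From now on $d$ is of one of these two kinds.

\subsection*{Step 2: The shape of the value functions}

The function $U_k$ vanishes for $|x|\ge1+|m_k|$. For $k<N$ it satisfies
\begin{equation}\label{eq:U}
U_k(x)=\Big(\lambda_k-(x+m_k)^2+p\,\E U_{k+1}(ax+\eps\xi_{k+1})+h(\psi*U_{k+1})(ax)\Big)_+ .
\end{equation}
Indeed, the opposite bump contributes nothing for $|x|\le2$. For $|x|>2$ the left side is zero, and omitting a nonnegative term keeps the right side zero.

Define $V_k^m$ by the same recursion without the term containing $\psi$, starting from $V_N^m=U_N$. Let $\tilde V_k^m$ be the expression inside its positive part. Let $V_k=V_k^0$ be the function obtained with the same signs and $m=0$. All of $U_k,V_k^m,V_k$ vanish for $|x|\ge2$, and backward induction gives
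\begin{equation}\label{eq:UV}
0\le U_k-V_k^m\le14h,\qquad U_k=V_k+O(\sqrt h).
\end{equation}

Put
\[
B_k=\sum_{i=0}^{N-k}(a^2/2)^i,\qquad B_k'=\sum_{i=0}^{N-k}(pa^2)^i=B_k+O(h),
\]
and note that $a^2B_{k+1}=2(B_k-1)$. We have $B_k\ne2$: a positive rational root of $z+\dots+z^l=1$ must equal $1$, and $a^2/2\ne1$. Clearing denominators gives $|B_k-2|\ge C^{-N}$.

\emph{Case $B_k<2$.} We claim that $V_k^m=(\pi_k^m)_+$, where
\begin{equation}\label{eq:par}
\pi_k^m(x)=A_k-\sum_{i=k}^Np^{i-k}(a^{i-k}x+m_i)^2 .
\end{equation}
Here $A_N=1$ and $A_k=\lambda_k+p(A_{k+1}-\eps^2vB'_{k+1})=1+O(\eps)$, which depends on neither $\sigma$ nor $m$.

The claim is clear for $k=N$. Let $k<N$. Then $B_{k+1}<2$, so we may assume it for $k+1$. It suffices to consider $|x|\le2$. If $\pi^m_{k+1}(ax+\eps\xi)\ge0$ for all $|\xi|\le1$, then taking expectations gives $\tilde V_k^m(x)=\pi_k^m(x)$. Otherwise $a^2B_{k+1}x^2\ge1-O(\eps)$, and the continuation term is $O(\eps)$. In that case
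\begin{equation}\label{eq:neg}
\pi_k^m(x)\le\tilde V_k^m(x)\le\frac12-\frac1{2(B_k-1)}+O(\eps)\le-\frac{2-B_k}4 ,
\end{equation}
so both positive parts vanish. This proves the claim. In particular, $V_k=(A_k-B_k'x^2)_+$.

\emph{Case $B_k>2$.} Then $|a|>1$. By induction, $V_{k+1}$ is supported in $x^2\le\max\{1/B_{k+1},\frac12\}+O(\eps)$. So $\E V_{k+1}(ax+\eps\xi_{k+1})$ is supported in
\[
x^2\le\max\Big\{\frac1{2(B_k-1)},\frac1{2a^2}\Big\}+O(\eps)<\frac12\le\lambda_k .
\]
It follows that $V_k(x)=(\lambda_k-x^2)_++p\,\E V_{k+1}(ax+\eps\xi_{k+1})$. Thus $V_k$ is supported in $x^2\le\lambda_k$, and $\int V_k=\frac43\lambda_k^{3/2}+\frac p{|a|}\int V_{k+1}$.

In both cases \emph{$\int V_k$ does not depend on $\sigma$}. Moreover $B_k\ge1+a^2/2$ for $k<N$. Hence there is a rational $\gamma\in(0,\frac14]$, depending only on $a$, such that $V_k$ is supported in $|x|\le1-2\gamma$ for all $k<N$.

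\subsection*{Step 3: The case $|a|\ne1$}

Take the odd exponents $j_l=2(10N^3+l+2Nl^2)+1$ for $l=1,\dots,N-1$. They form a separated set, since $j_l+j_{l'}$ determines both $l+l'$ and $l^2+l'^2$. With $c_j(\varsigma)=\varsigma$ and $s_i=\sigma_{N-i}$ we have
\[
K_{j_l}=\sum_{i=1}^{N-1}(a^{j_l})^i\sigma_{N-i}.
\]
The numbers $a^{j_l}$ are distinct and nonzero. Inverting this Vandermonde system expresses $Q$ as a rational quadratic form in the $K_j$. Lemma~\ref{lem:read}(i) now gives $\nu_{\pm1}$ and an even polynomial $P$ with $\E P(aX_{N-1}/\eps)=Q(\sigma)$.

Let $\chi=\mathcal L^{-1}P(\cdot/\eps)$. Choose $\theta$ so that $|\theta\chi|\le1$ and $|\theta\chi'|\le1$ on $[-\frac32,\frac32]$, and put
\[
\psi(w)=\begin{cases}5&|w|<1-\gamma,\\ 4-w^2+\theta\chi(w)&1-\gamma\le|w|\le\frac32,\\ 0&|w|>\frac32.\end{cases}
\]
This function has the properties required in \eqref{eq:bimodal}.

Let $|y|\le\gamma$. For $k<N$, Step 2 gives $(\psi*V_k)(y)=5\int V_k=\const$. For $k=N$ we have $\psi*V_N=\mathcal L\psi$. On $[-\frac32,\frac32]$, the function $\psi-\theta\chi$ is the sum of $4-w^2$ and a function supported in $|w|\le1-\gamma$. Hence $(\mathcal L\psi)(y)-\theta P(y/\eps)$ is a polynomial of degree at most two on $|y|\le\gamma$. Its expectation at $y=aX_{N-1}$ does not depend on $\sigma$. By \eqref{eq:S} and \eqref{eq:UV},
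\begin{equation}\label{eq:fin1}
S_N(d)\le\const+h\,p^{N-1}\theta\,Q(\sigma)+O(h^{3/2}),\qquad\text{with equality if }m=0 .
\end{equation}

\subsection*{Step 4: The case $|a|=1$}

Take $\mathcal J=\{3\}$ in Lemma~\ref{lem:read}, so that $\nu_\varsigma$ has third cumulant $6\zeta\varsigma$. Now $B_k=2-2^{k-N}<2$ for all $k$. The support $I_k$ of $V_k$ is a symmetric interval of radius $r_k'=r_k+O(\eps)$, where $r_k=B_k^{-1/2}$.

By convexity of $z\mapsto(2-z)^{-1/2}$, the numbers $e_k=r_k-2^{-1/2}$ satisfy $e_{k+1}\ge2e_k$ and $e_1\ge2^{-N-2}$. Their subset sums are therefore at least $2^{-N-2}$ apart. In particular, this spacing holds for the increasing sequence $r_k$, and also for the numbers $r_i+r_j$ with $i<j$. The latter lie in $(1.4,1.9)$. Choose disjoint rational intervals $T_{ij}\subset(\frac54,2)$ containing their $2^{-N-4}$-neighborhoods.

\emph{The pedestal.} Squares of interval sums span all quadratic forms. Indeed, with $[k,l]=z_k+\dots+z_l$, we have for $k<l$
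\[
2z_kz_l=[k,l]^2-[k+1,l]^2-[k,l-1]^2+[k+1,l-1]^2 .
\]
Applying this to $z_l=a^l\sigma_l$, we find rationals $b_{ij}$ with
\begin{equation}\label{eq:b}
\sum_{1\le i<j\le N}2^{2-j}B_j\,b_{ij}\Big(\sum_{i<l<j}a^l\sigma_l\Big)^2=-Q(\sigma).
\end{equation}
Choose $\theta$ with $|\theta b_{ij}|\le1$. Let $\psi$ be even, equal to $5$ on $[0,\frac54)$ and zero beyond $2$. On $[\frac54,2]$ let it be the continuously differentiable function with
\[
\psi(\tfrac54)=3,\qquad\psi'(\tfrac54)=-1,\qquad\psi''=\sum_{i<j}\theta b_{ij}\mathbf 1_{T_{ij}} .
\]
It is positive and decreasing there, as required.

\emph{Expansion.} Since $U_k$ is supported in $|x|\le1+O(\eps)$, we have $Z_k=5\int U_k$. The parabola \eqref{eq:par} has leading coefficient $-B_k'$ and maximum at most $A_k$. Hence
\begin{equation}\label{eq:mono}
\int V_k^m\le\int V_k=\const .
\end{equation}
We have $U_N=V_N^m$. For $k<N$, \eqref{eq:U} reads $U_k=(\tilde V_k^m+H_k)_+$, where
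\[
H_k(x)=p\,\E(U_{k+1}-V^m_{k+1})(ax+\eps\xi_{k+1})+h(\psi*U_{k+1})(ax)\in[0,14h].
\]
On $|x|\le2$ we have $\pi_k^m=\pi_k^0+O(\sqrt h)$, and either $\tilde V_k^m=\pi_k^m$ or \eqref{eq:neg} holds. Therefore
\[
U_k-V_k^m=H_k\mathbf 1_{I_k}\quad\text{outside an $O(\sqrt h)$-neighborhood of the endpoints of $I_k$}.
\]
A point of $I_i$ that moves by the steps $x\mapsto ax+\eps\xi$ stays inside every later $I_j$ and outside these neighborhoods, because $r_j-r_i\ge2^{-N-2}$. So for $x\in I_i$ the recursion for $H_i$ unrolls to
\[
H_i(x)=h\sum_{j>i}p^{j-i-1}\E(\psi*U_j)(a^{j-i}x+Y_{ij}),\qquad Y_{ij}=\eps\sum_{i<l<j}a^{j-l}\xi_l .
\]
Integrating and using \eqref{eq:UV}, we obtain
\begin{equation}\label{eq:intU}
\int U_i=\int V_i^m+h\sum_{j>i}p^{j-i-1}\E F_{ij}(Y_{ij})+O(h^{3/2}),\qquad F_{ij}=\psi*\mathbf 1_{I_i}*V_j .
\end{equation}

\emph{Evaluation of $F_{ij}$.} The function $\Gamma=\mathbf 1_{I_i}*V_j$ is even, continuously differentiable and piecewise cubic, with knots $\pm r_j'\pm r_i'$. Its fourth distributional derivative is a combination of Dirac masses and their first derivatives at these knots. At each outer knot $\pm(r_i'+r_j')$ the Dirac mass has weight $-2B_j'$. Indeed, $\Gamma'''=2B_j'$ just to the left of $r_i'+r_j'$, and $\Gamma'''=0$ to the right.

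The function $\psi''$ vanishes near the inner knots and equals $\theta b_{ij}$ near the outer ones. Consequently
\[
F_{ij}^{(6)}=\psi''*\Gamma^{(4)}=-4B_j'\theta b_{ij}\qquad\text{on }[-\omega,\omega].
\]
On this interval $F_{ij}$ is thus an even polynomial of degree at most six, and its coefficient of $y^6$ is $-B_j'\theta b_{ij}/180$.

Let $\kappa_l$ be the cumulants of $Y_{ij}$. We have $\kappa_1=0$, and the even cumulants do not depend on $\sigma$. So neither do $\E Y_{ij}^2$ and $\E Y_{ij}^4$, while
\[
\E Y_{ij}^6=\kappa_6+15\kappa_4\kappa_2+15\kappa_2^3+10\kappa_3^2=\const+360\,\zeta^2\eps^6\Big(\sum_{i<l<j}a^l\sigma_l\Big)^2 .
\]
It follows that
\[
\E F_{ij}(Y_{ij})=\const-2\theta\zeta^2\eps^6B_j'\,b_{ij}\Big(\sum_{i<l<j}a^l\sigma_l\Big)^2 .
\]
When \eqref{eq:intU} is inserted into \eqref{eq:S}, this term has the weight $5h^2p^{j-2}$. Using $p^{j-2}B_j'=2^{2-j}B_j+O(h)$, together with \eqref{eq:b} and \eqref{eq:mono}, we get
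\begin{equation}\label{eq:fin2}
S_N(d)\le\const+10h^2\theta\zeta^2\eps^6\,Q(\sigma)+O(h^{5/2}),\qquad\text{with equality if }m=0 .
\end{equation}

\subsection*{Step 5: Recovering the cut}

All degrees above are polynomial in $N$, and all coefficients come from rational linear algebra of polynomial size. Thus $\zeta$, $\theta$ and $h$ can be taken of polynomial bit length, and $(\phi,N,\eta)$ is computed in polynomial time.

Let $J_N(\alpha)\le J_N^*+\eta$, and let $\sigma^*$ maximize $Q$. By Lemma~\ref{lem:saving}, the vector $d$ of \eqref{eq:d} satisfies
\[
S_N(d)\ge G_N-\eta\ge S_N(D\sigma^*)-\eta .
\]
Apply \eqref{eq:fin1} or \eqref{eq:fin2} to both $d$ and $D\sigma^*$. Since $\sqrt h=(\theta\zeta\eps)^7$, this gives $Q(\sigma)\ge Q(\sigma^*)-O(\eps)>Q(\sigma^*)-1$. As $Q$ is integer valued, the signs of $d_2,\dots,d_{N-1}$ form a maximum cut. \qed

\section{Proof of Theorem~\ref{thm:und}}\label{A:und}

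Fix a deterministic Turing machine with tape cells $1,2,\dots$, blank symbol $\square$, initial state $q_0$ and halting state $q_h$. Its head starts at cell $1$ and never leaves the tape. The input $m\ge2$ is the tape with the symbol $\bullet$ in cell $m$ and blanks elsewhere. We choose the machine so that the set of inputs on which it halts is undecidable.

\subsection*{Step 1: Tiles}

The alphabet $\Sigma$ is the following set of tiles, written as (left, right, bottom, top). Here $z$ ranges over tape symbols and $q$ over states. All named colors are distinct and different from $0$.
\begin{itemize}
\item Empty tile: $(0,0,0,0)$.
\item First row: the \emph{seed} $(0,\beta_1,0,\vdash)$; the \emph{start} $(\beta_1,\beta_2,0,q_0\square)$; $(\beta_2,\beta_2,0,\square)$; the \emph{marker} $(\beta_2,\beta_3,0,\bullet)$; $(\beta_3,\beta_3,0,\square)$; $(\beta_3,0,0,\dashv)$.
\item Copying tiles: $(0,0,\vdash,\vdash)$, $(0,0,\dashv,\dashv)$ and $(0,0,z,z)$.
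\item Action tiles: if in state $q\ne q_h$ on symbol $z$ the machine writes $z'$ and enters $q'$, the tile $(0,\mathrm Rq',qz,z')$ for a right move and $(\mathrm Lq',0,qz,z')$ for a left move.
\item Receiving tiles: $(\mathrm Rq,0,z,qz)$ and $(0,\mathrm Lq,z,qz)$.
\item Closing tiles: $(0,\#,\vdash,0)$, $(\#,\#,z,0)$, $(\#,\#,q_hz,0)$ and $(\#,0,\dashv,0)$.
\end{itemize}
This set depends on neither $m$ nor $a$. Put $M_0=2|\Sigma|+1$.

Number the nonzero colors $1,\dots,\bar c$. Let $A_1,B_1$ be the right and left colors of a tile, and $A_2,B_2$ its top and bottom colors. Let $A_3$ and $B_3$ be the indicator functions of the seed and the marker. Put $o_1=(1,0)$, $o_2=(0,1)$ and $o_3=(m,0)$. An assignment $T$ of tiles to $\mathbb Z^2$, or to the quadrant $\mathbb Z_{\ge0}^2$, is \emph{valid} if only finitely many tiles are nonempty and
\[
A_i(T(u))=B_i(T(u+o_i))\qquad\text{for all sites $u$ and }i=1,2,3.
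\]

\emph{If the machine halts on $m$, there is a valid assignment on $\mathbb Z^2$ with a seed.} Lay out a first row with the seed at the origin and the marker at $(m,0)$, and make it wider than the part of the tape that is visited. Add one row for each step of the machine, and then a row of closing tiles. All outer colors of this rectangle are $0$, so the rest of the plane can be left empty.

\emph{If there is a valid assignment on the quadrant whose only seed is at the origin, then the machine halts on $m$.} The tile at $(m,0)$ is the marker. Following the color $\beta_2$ to the left leads to a start tile. Its left neighbor is a seed, so the start tile is at $(1,0)$. Following $\beta_3$ to the right leads, by finiteness, to the tile with top color $\dashv$. Hence the top colors of this segment spell the initial configuration between $\vdash$ and $\dashv$.

Suppose that the top colors of the segment in some row spell a nonhalting configuration. In the next row, the tile above the head is an action tile. No tile of that row's segment is a closing tile, since the color $\#$ would propagate to the action tile. The colors $\mathrm Rq$ and $\mathrm Lq$ force exactly one receiving tile, on the correct side of the action tile. All other tiles copy. So the next row spells the next configuration. If the machine never halted, there would be infinitely many nonempty tiles.

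\subsection*{Step 2: A score that detects halting}

Let $\rho_1=1+2^{-l}$, $\rho_2=1+3^{-l}$ and $\rho_3=\rho_1^m$, with $l$ so large that all three are below $1.1$. Comparing denominators shows that the map $(x,y)\mapsto\rho_1^x\rho_2^y$ is injective on $\mathbb Z^2$.

Choose rationals $t_1,t_2,t_3\in[1,1.1]$ such that distinct unordered pairs from the six numbers $t_i,\rho_it_i$ have distinct sums, repetitions being allowed. This is possible because each forbidden equality is a nontrivial linear equation in $(t_1,t_2,t_3)$. Indeed, its coefficients have the form $k+k'\rho_i$ with integers $|k|,|k'|\le2$, and such a number vanishes only if $k=k'=0$.

Let $r$ be an even integer with $a^r\le1/(2\bar c+1)$. Multiply the numbers $t_i$, $\rho_it_i$ and $\frac52$ by a common positive integer, so that they become multiples $j_i$, $j_i'$ and $j_*$ of $r$. The six exponents $j_i,j_i'$ form a separated set, and $j_*$ may be adjoined since $2\cdot1.21<\frac52<3$. Put $c_{j_i}=A_i$, $c_{j_i'}=B_i$ and $c_{j_*}=A_3$, and define
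\[
\Pi(s)=K_{j_*}(s)-8\sum_{i=1}^3\big(K_{j_i}(s)-K_{j_i'}(s)\big)^2 .
\]
We claim that \emph{$\Pi(s)>0$ for some word $s$ if and only if the machine halts on $m$.}

For a positive rational $t$, let $s(t)=s_t$ if $t$ is a position of the word, and let $s(t)$ be the empty tile otherwise. Since $j_i'=\rho_ij_i$,
\begin{equation}\label{eq:match}
K_{j_i}(s)-K_{j_i'}(s)=\sum_ta^{j_it}\big[A_i(s(t))-B_i(s(t/\rho_i))\big].
\end{equation}
Each bracket is an integer of modulus at most $\bar c$. Only finitely many are nonzero, and for those $j_it$ is a multiple of $r$.

Suppose that the machine halts, and take a valid $T$ on $\mathbb Z^2$ with a seed. Choose a positive integer $n_0$ such that $n_0\rho_1^{-x}\rho_2^{-y}$ is an integer for every nonempty site $(x,y)$. Write $T(x,y)$ at that position, and the empty tile at all other positions. Every bracket in \eqref{eq:match} vanishes, so $\Pi(s)=K_{j_*}(s)>0$.

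Conversely, let $\Pi(s)>0$. Then $s$ contains a seed. If $n_0$ is the position of the first one, then $K_{j_*}(s)\le2a^{j_*n_0}$. Suppose that for some $i$ a bracket with $t\le n_0$ is nonzero, and take the least such $t$. The later terms of \eqref{eq:match} have total modulus at most $a^{j_it}\,\bar c\,a^r/(1-a^r)\le\frac12a^{j_it}$. Hence
\[
8\big(K_{j_i}-K_{j_i'}\big)^2\ge2a^{2j_it}\ge2a^{j_*n_0}\ge K_{j_*},
\]
which contradicts $\Pi(s)>0$. So all brackets with $t\le n_0$ vanish.

It follows that $T(x,y)=s(n_0\rho_1^{-x}\rho_2^{-y})$ satisfies the matching rules on the quadrant. It has finitely many nonempty tiles, because positions below $1$ are empty. Its only seed is at the origin, by the choice of $n_0$. By Step 1 the machine halts, which proves the claim.

\subsection*{Step 3: The density}

All exponents are even. Lemma~\ref{lem:read}(ii) therefore gives even unimodal densities $\nu_\sigma$, an even polynomial $P$ and a constant $C$ for the score $\Pi$. Apply Lemma~\ref{lem:tie} to these data, with $\theta\le\theta_0$ so small that
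\[
\theta C\le\frac{4\eps^2v\,a^2}{5(1-a^2)} .
\]
The result is an even density $\phi_m$ with $M_0$ modes, computable from $m$. For it, $\Delta(s)\le\theta\,\Pi(s)$ holds for every word $s$.

If the machine does not halt on $m$, then $\Delta(s)\le0$ for all $s$. By \eqref{eq:tie} and Lemma~\ref{lem:saving}, the linear predictor is optimal for every horizon.

If it halts, take $s$ with $\Pi(s)>0$ and append empty tiles. This leaves $\Pi$ unchanged, and $\Delta$ tends to $\theta\,\Pi(s)>0$ as the length grows. Hence $J_N(0)>J_N^*$ for all sufficiently large $N$. This proves undecidability.

Finally, each $\Delta(s)$ is a rational number computable from $m$ and $s$. By \eqref{eq:tie} and Lemma~\ref{lem:saving}, the first horizon with $J_N(0)>J_N^*$ is the first $N$ for which some word of length $N-1$ has $\Delta(s)>0$. A computable bound on this horizon would reduce the halting problem to checking finitely many words. \qed

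\end{document}
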